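# A Covering Method for Black-Box Monotone Optimization with Sharp Evaluation Counts on Smooth Nondegenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Li proved that their branch-and-bound method for monotone optimization, given a valid convexification parameter, stops finitely at an η-optimal or an ε-optimal solution. We give a method that uses only function values and returns an ε-optimal solution whenever the objective is continuous. For a fixed problem with $C^2$ data and positive partial derivatives, we compare its cost as ε → 0 with that of any deterministic method that uses only function values and is correct on all such problems. Its number of evaluations is optimal on that very problem up to a problem-dependent constant. The ratio tends to 1 if all maximizers are nondegenerate and one of them has fewer than $n$ active constraints. If one of them has a single active constraint, the count is asymptotic to $\theta_nJ\epsilon^{-(n-1)/2}$, where $J$ is explicit, $\theta_2=2$, $\theta_3=8$, and $\theta_n$ equals $2^{n-1}(n-1)!$ up to a factor $O(n\ln n)$. In that case, any partition into boxes fathomed by corner values is larger by a factor of at least $(e/2)^ne^{-O(\sqrt n)}$.

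**Key words:** global optimization, monotone optimization, branch-and-bound method, covering, instance optimality

## 1. Introduction

This paper concerns the problem

$$(P)\qquad \max\{f(x)\mid g_i(x)\le 0,\ i=1,\dots,m,\ \ x\in X=[l,u]\},$$

where $X\subset\mathbb R^n$ is a box with nonempty interior, $n\ge2$, and $f,g_1,\dots,g_m$ are increasing in each variable. Put $G=\max_i g_i$. Let $S$ be the feasible set and $f^*=\sup_S f$. A point $x\in S$ is *ε-optimal* if $f(x)\ge f^*-\epsilon$.

The polyblock method for $(P)$ is due to Rubinov, Tuy and Mays [13] and Tuy [15]. Sun and Li [14] combined a box partition with convexification and local search. Their Theorem 2 states that the resulting algorithm stops after finitely many iterations. The output is ε-optimal, or else *η-optimal*: it lies in a box of side at most η whose corner values bracket $f^*$. The theorem gives no count, and its second alternative does not guarantee the accuracy ε. Moreover, the upper bounds rest on a parameter that must dominate a ratio of global derivative bounds, and that parameter is chosen empirically in [14].

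Several quantitative results are available. Rashwan [11] gives explicit worst-case iteration bounds for a relaxed polyblock method. Searching a monotone array of side $N$ has worst-case cost of order $N^{n-1}$ [2, 9]. Costs on individual instances have been studied mainly in Lipschitz optimization, by Hansen, Jaumard and Lu [6] in one variable and, up to dimension-dependent factors, by Bachoc, Cesari and Gerchinovitz [1] and Zhao [16]. The cluster analysis of Du and Kearfott [4] gives the order of the number of boxes that survive near an optimum. We know of no earlier result that identifies the optimal leading constant on individual instances of $(P)$ in every dimension, or attains it.

An *evaluation* is the computation of $f$, or of $(g_1,\dots,g_m)$, at one point of $X$. We call $(P)$ *regular* if

- $f$ and the $g_i$ are $C^2$ near $X$,
- their first partial derivatives are positive on $X$, and
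- $G(l)<0<G(u)$.

These are essentially the hypotheses of [14], with trivial cases excluded. A method is *reliable* if it is deterministic, learns about $f$ and the $g_i$ only through evaluations, and returns an ε-optimal solution of every regular problem.

We show that a covering number $C(\epsilon)$ bounds from below the cost of every reliable method on a given regular problem (Theorem 1). Our main result, Theorem 2, gives one reliable method whose cost is $O(C(\epsilon))$ on every regular problem. Its cost is $(1+o(1))C(\epsilon)$ when the maximizers are nondegenerate and one of them has fewer than $n$ active constraints. Theorem 3 evaluates $C(\epsilon)$ when one of them has a single active constraint. It also shows that methods which partition $X$ and bound by corner values, such as the branch-and-bound scheme of [10] applied to $(P)$, then need exponentially more boxes in high dimension.

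All limits are taken as ε → 0 with the problem fixed. A method that is *given* valid curvature bounds lies outside our model and can be much cheaper.

Section 2 contains the lower bound and the estimates for a subdivision scheme. The algorithm is stated and analyzed in Section 3. Section 4 studies the leading constant, Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminary Results

Unless stated otherwise, $(P)$ is regular. We write $\|\cdot\|$ for the $\ell_1$ norm, $\mathbf 1=(1,\dots,1)$, $s(x)=\sum_jx_j$ and $S_0=\{x\in X\mid G(x)=0\}$. The letter $K$ denotes positive constants that depend on the problem and may change from line to line. There are $0<\mu\le L$ such that $F=f$ and $F=G$ are $L$-Lipschitz and

$$\mu\|y-x\|\le F(y)-F(x)\le L\|y-x\|\qquad(x\le y).\tag{1}$$

All maximizers lie in $S_0$, which has positive distance from $l$ and $u$.

### 2.1. COVERINGS

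A box $[\alpha,\beta]\subseteq X$ is *ε-admissible* if $f(\beta)\le f^*+\epsilon$ or $G(\alpha)\ge0$. Its *witness* is β in the first case and α otherwise. Let $C(\epsilon)$ be the least number of ε-admissible boxes covering $X$. Let $P(\epsilon)$ be the least number when their interiors must be disjoint.

A pair $(A,B)$ of finite sets *covers* $y$ if $y\le a$ for some $a\in A$ or $y\ge b$ for some $b\in B$. We then also say that this $a$ or $b$ covers $y$. The *size* of the pair is $|A|+|B|$. A pair in $X$ is *ε-admissible* if $f\le f^*+\epsilon$ on $A$ and $G\ge0$ on $B$. By passing to witnesses, and back to the boxes $[l,a]$ and $[b,u]$, we see that $C(\epsilon)$ is the least size of an ε-admissible pair covering $X$.

Suppose that a point $q$ of an ε-admissible pair covers $y\in X$. By (1), for $t\ge0$,

$$f(y)\ge f^*-t\ \text{ and }\ G(y)\le t\quad\Longrightarrow\quad\|q-y\|\le(t+\epsilon)/\mu.\tag{2}$$

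**LEMMA 1.** *Let $0<t\le|G(l)|/2$. Suppose that a pair $(A,B)$ in $X$ covers $X$, with $f\le f^*+\epsilon$ on $A$ and $G\ge-t$ on $B$. By deleting points and moving the others by at most $Kt$, one obtains a pair $(A',B')$ in $X$ that covers $X$, with $f\le f^*+\epsilon+Kt$ on $A'$ and $G\ge t$ on $B'$.*

*Proof.* Every $b\in B$ has $\|b-l\|\ge r:=|G(l)|/(2L)$. Define

$$T(x)=l+\Big(1+\frac{2t}{\mu r}\Big)(x-l),\qquad A'=\{\min(T(a),u)\mid a\in A\},\qquad B'=T(B)\cap X.$$

For $x\in X$ we have $T^{-1}(x)\in X$. If $T^{-1}(x)\le a$, then $x\le\min(T(a),u)$. If $T^{-1}(x)\ge b$, then $l\le T(b)\le x$, so $T(b)\in B'$. The inequalities follow from (1). ∎

**THEOREM 1.** *On every regular problem, every reliable method makes at least $C(\epsilon)-1$ evaluations.*

*Proof.* We first note an interpolation fact. Let $E$ be a finite set, and let $\varphi:E\to\mathbb R$ satisfy $\varphi(p)<\varphi(q)$ whenever $p\le q$, $p\ne q$. Then φ extends to a $C^\infty$ function with positive partial derivatives.

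Indeed, choose $\kappa>0$ so that $\psi=\varphi-\kappa s$ is still order preserving on $E$. Choose $r>0$ with $4r$ smaller than every nonzero difference of corresponding coordinates in $E$. The function
$$x\mapsto\max\{\psi(p)\mid p\in E,\ p\le x+2r\mathbf 1\},$$
taken to be $\min\psi$ when the set is empty, is increasing. It equals $\psi(p)$ when $\|x-p\|_\infty\le 2r$. Convolve it with a smooth probability density supported in $[-r,r]^n$, and add $\kappa s$.

Now let the method evaluate $f$ on $E_f$ and the constraints on $E_g$, and let it return $\hat x$. Put

$$A=\{p\in E_f\cup\{\hat x\}\mid f(p)\le f^*+\epsilon\},\qquad B=\{p\in E_g\mid G(p)\ge0\}.$$

It suffices to show that $(A,B)$ covers $X$. If it does not, the uncovered set is nonempty and relatively open, so it contains a point $y\notin E_f\cup E_g\cup\{\hat x,l,u\}$.

Every $p\in E_f\cup\{\hat x\}$ above $y$ has $f(p)>\max\{f(y),f^*+\epsilon\}$. Hence $y$ can be given a new objective value greater than $f^*+\epsilon$ while these data remain strictly order preserving. Every $p\in E_g\cup\{l,u\}$ below $y$ has $g_i(p)<\min\{g_i(y),0\}$ for all $i$. Hence $y$ can likewise be given negative constraint values.

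Interpolation gives a regular problem on which the method receives the same answers and returns $\hat x$. In that problem $y$ is feasible and better than $\hat x$ by more than ε. This contradicts reliability. ∎

### 2.2. SUBDIVISION SCHEME

Level 0 consists of the box $X$. At level $k$, evaluate $G(\alpha)$, $f(\alpha)$ and $f(\beta)$ for each box $[\alpha,\beta]$. Let $f_k$ be the best value found so far at a feasible lower corner. *Keep* a box if $G(\alpha)\le0$ and $f(\beta)>f_k$, and discard it otherwise. Level $k+1$ is obtained by cutting each kept box into $2^n$ equal boxes.

Boxes of level $k$ have diameter $h_k=2^{-k}\|u-l\|$. Let $R_k$ be the union of those kept, and let $N_k$ be the total number of boxes in levels $0,\dots,k$.

A maximizer lies either in a discarded box, in which case $f_k=f^*$, or in a kept box. Thus $f_k\ge f^*-Lh_k$, and every kept box satisfies

$$\alpha\in S,\qquad f(\alpha)\ge f^*-2Lh_k.\tag{3}$$

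By (1), the segment from α to $u$ meets $S_0$ within distance $2Lh_k/\mu$ of α. Therefore

$$|f-f^*|+|G|\le Kh_k\quad\text{on }R_k.\tag{4}$$

The discarded boxes and the kept boxes of level $k$ cover $X$ and are $Lh_k$-admissible. Hence

$$C(Lh_k)\le N_k.\tag{5}$$

**LEMMA 2.** *For each fixed $c>0$ we have $N_k=O(C(ch_k))$. Consequently $C(\epsilon/2)=O(C(\epsilon))$.*

*Proof.* Let $(A,B)$ be a smallest $ch_k$-admissible pair covering $X$. Points with $G<0$ must be covered by $A$. Each point of $S_0$ is a limit of such points, so it too lies below some $a\in A$.

Let $j\le k$ and $x\in R_j$. Put $o=l$ if $G(x)\ge0$, and $o=u$ otherwise. The segment from $o$ to $x$ contains a point $y\in S_0$, and $\|x-y\|\le Kh_j$ by (1) and (4). Choose $a\in A$ with $a\ge y$. From (1), (2) and (4),

$$\|x-a\|\le Kh_j,\qquad \mu\|a-y\|\le G(a)\le Kh_j.$$

Also $x=o+\sigma(y-o)$ with $1\le\sigma\le K$. Thus $x$ lies within $KG(a)$ of a line through $o$ and $a$.

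It follows that $R_j$ is covered by tubes of volume at most $KG(a)^{n-1}h_j$, two for each $a\in A$ with $0\le G(a)\le Kh_j$. The number of kept boxes of level $j$ is therefore at most

$$K\sum_{a\in A:\ 0\le G(a)\le Kh_j}\big(G(a)/h_j\big)^{n-1}.$$

On summing over $j$, each $a$ contributes a bounded geometric series, because $n\ge2$. Hence $N_k\le1+K|A|$.

Finally, choose $k$ with $Lh_k\le\epsilon/2<2Lh_k$. Then $C(\epsilon/2)\le N_k\le KC(4Lh_k)\le KC(\epsilon)$. ∎

### 2.3. NONDEGENERATE MAXIMIZERS

From now on the bounds defining $X$ count among the constraints. A maximizer $x^*$ is *nondegenerate* if the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is negative definite on the tangent space of the active constraints. Let $d(x^*)$ be $n$ minus the number of active constraints, so that $0\le d(x^*)\le n-1$.

A regular problem is *nondegenerate* if all its global maximizers are. They are then isolated, hence finite in number, and we put $d=\max d(x^*)$.

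Near $x^*$ choose $C^2$ coordinates $(y,z)$ centered at $x^*$, where $y$ lists the slacks of the active constraints and $z\in\mathbb R^{d(x^*)}$. The derivatives of $f$ in the $y$ variables are negative, and $f(0,\cdot)$ has a nondegenerate maximum at $0$. Hence, near $x^*$,

$$K^{-1}(\|y\|+\|z\|^2)\le f^*-f\le K(\|y\|+\|z\|^2)\qquad(y\ge0).\tag{6}$$

Let $\mathcal M\subseteq S_0$ denote the local manifold $\{y=0\}$.

**LEMMA 3.** *Let $(P)$ be nondegenerate. For large $k$, each kept box of level $k$ lies within $K\sqrt{h_k}$ of a maximizer $x^*$ and within $Kh_k$ of its manifold $\mathcal M$. At most $Kh_k^{-d(x^*)/2}$ kept boxes lie near $x^*$.*

*If $d\ge1$, then $N_k=O(h_k^{-d/2})$ and $C(\epsilon)=\Theta(\epsilon^{-d/2})$. If $d=0$, then $C(\epsilon)=O(\ln(1/\epsilon))$.*

*Proof.* By compactness, (3) and (6), each kept lower corner lies near some maximizer and has $\|y\|\le Kh_k$ and $\|z\|\le K\sqrt{h_k}$. These corners are $h_k/K$-separated, so a volume comparison bounds their number. Summing over the levels and using (5) gives the upper bounds.

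For the lower bound, take $x^*$ with $d(x^*)=d$. The points of $\mathcal M$ with $\|z\|\le\sqrt\epsilon$ have $G=0$ and $f\ge f^*-K\epsilon$. By (2), one point of an ε-admissible pair covers only a subset of them of diameter $O(\epsilon)$. So at least $\epsilon^{-d/2}/K$ points are needed. ∎

The next lemma shows that a slight reduction of the tolerance does not affect the leading term.

**LEMMA 4.** *If $(P)$ is nondegenerate and $d\ge1$, then $C(\epsilon-\tfrac12\epsilon^{9/8})\le(1+o(1))C(\epsilon)$.*

*Proof.* Put $\tau=\epsilon^{1/8}$ and $w=\epsilon^{3/4}$. Let $k$ be the first level with $h_k\le\tau w=\epsilon^{7/8}$. Lemma 3 gives $N_k=o(C(\epsilon))$. Let $(A,B)$ be a smallest ε-admissible pair covering $X$, and tile $\mathbb R^n$ by a grid of cubes of side $w$.

A cube $D$ that meets $R_k$ lies near one maximizer $x^*$. Choose $p\in\mathcal M$ within $Kh_k$ of $D$, and set
$$T_D(x)=p+(1-\tau)(x-p).$$
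Let $x\in D\cap R_k$ and $x'=T_D^{-1}(x)$. Then $\|x'-x\|\le K\tau w$. Moreover $x'\in X$, because the bounds active at $x^*$ hold with equality at $p$ and the other bounds are slack nearby. By (2) and (4), $x'$ is covered by a point $q$ of the pair within $K\tau w$ of $D$. Then $T_D(q)\in X$ covers $x$.

For each such $q$ and each $F\in\{f,g_1,\dots,g_m\}$, Taylor's formula gives

$$|F(T_D(q))-(1-\tau)F(q)-\tau F(p)|\le Kw^2.$$

If $q\in A$, then $f(T_D(q))\le f^*+(1-\tau)\epsilon+Kw^2$, since $p$ is feasible. If $q\in B$, then $g_i(q)\ge0$ for some $i$, and this constraint must be active at $x^*$. Thus $g_i(p)=0$ and $G(T_D(q))\ge-Kw^2$.

Under a uniformly random translation of the grid, the expected number of cubes within $K\tau w$ of a given point is at most $(1+2K\tau)^n$. So for some translation there are at most $(1+o(1))C(\epsilon)$ points $T_D(q)$ in all. Together with the witnesses of the discarded boxes, they cover $X$. Apply Lemma 1 with $t=Kw^2=K\epsilon^{3/2}$. The resulting pair is admissible for the tolerance $\epsilon-\epsilon^{9/8}+O(\epsilon^{3/2})$. ∎

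## 3. The Algorithm

The method runs the subdivision scheme until the boxes have diameter about $W\epsilon$, where $W$ is a large integer. It then fits affine models, uses them to plan a small covering of the remaining region, and checks the plan by true evaluations. Only monotonicity is used to exclude points, so a poor model cannot lead to a wrong answer.

The planning is done block by block, with the shifting technique of Hochbaum and Maass [7]. Index the cells of the level-$k$ grid by $z\in\{0,\dots,2^k-1\}^n$. For $j\in\{0,\dots,W-1\}$, a *$j$-block* is the set of cells that share a value of $\lfloor(z+j\mathbf 1)/W\rfloor$.

**ALGORITHM 1**

**Step 0.** (Initialization). Take $\epsilon>0$ and an integer $W\ge2$. If $G(l)>0$, report infeasibility and stop. Put $\gamma=\epsilon^{3/2}$ and $k=0$. Throughout, $x_{\rm best}$ is the best feasible point found in Steps 1 and 4, and $f_{\rm best}=f(x_{\rm best})$.

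**Step 1.** (Fathoming). Evaluate $G(\alpha)$, $f(\alpha)$ and $f(\beta)$ for all boxes of level $k$, and update $x_{\rm best}$. Keep the boxes with $G(\alpha)\le0$ and $f(\beta)>f_{\rm best}$.

**Step 2.** (Stopping Test). If every kept box has $f(\beta)\le f_{\rm best}+\epsilon$, return $x_{\rm best}$. Unless $k$ is the first level with $h_k\le W\epsilon$, go to Step 7.

**Step 3.** (Models). For each kept box $[\alpha,\beta]$ and each $F\in\{f,g_1,\dots,g_m\}$, let $F^\alpha$ be the affine function that agrees with $F$ at α and at the $n$ adjacent vertices. Put
$$G^\alpha=\max_ig_i^\alpha,\qquad U_\alpha=\{x\in X\mid\|x-\alpha\|_\infty\le W^2h_k\}.$$

**Step 4.** (Local Search). For each kept box, solve the linear program
$$\max\{f^\alpha(x)\mid x\in U_\alpha,\ G^\alpha(x)\le-\gamma\}.$$
If it has a solution, evaluate $f$ and $G$ there and update $x_{\rm best}$.

**Step 5.** (Planning). For each $j$ and each $j$-block that contains kept boxes, choose one of them, with lower corner α. Among the pairs $(A,B)$ in $U_\alpha$ of size at most $W^{2n+1}$, seek a smallest one that covers all kept boxes of the block and satisfies
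$$f^\alpha\le f_{\rm best}+\epsilon-\gamma\ \text{ on }A,\qquad G^\alpha\ge\gamma\ \text{ on }B.$$
Among the $j$ for which every block succeeds, choose one with least total size. If there is none, go to Step 7.

**Step 6.** (Verification). Evaluate $f$ on the chosen sets $A$ and $G$ on the chosen sets $B$. If all values satisfy $f(a)\le f_{\rm best}+\epsilon$ and $G(b)>0$, return $x_{\rm best}$.

**Step 7.** (Partition). Cut each kept box into $2^n$ equal boxes, increase $k$ by one, and go to Step 1.

*Remark 1.* Step 5 makes no evaluations and is a finite computation. Whether a pair covers the kept boxes of a block depends only on how its coordinates are ordered relative to one another and to the grid values of the block. Enumerate these orders, together with a constraint index for each $b\in B$. Each case is a system of linear inequalities, which Fourier–Motzkin elimination solves. For fixed $n$ and $m$, one block takes at most $2^{2^{W^{O(1)}}}$ arithmetic operations and comparisons.

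Let $Q(\epsilon)$ be the number of evaluations made by Algorithm 1.

**THEOREM 2.**

(i) *Suppose only that $f$ and the $g_i$ are increasing, $f$ is continuous and $G(l)\le0$. Then Algorithm 1 stops after finitely many steps at an ε-optimal solution.*

(ii) *Let $(P)$ be regular, and let $W=W(\epsilon)\to\infty$ with $W\le\ln(1/\epsilon)$. For all small ε,*
$$Q(\epsilon)\le\Big(1+\frac KW\Big)\,C(\epsilon-K\epsilon^{3/2})+K\,C(W\epsilon).\tag{7}$$
*In particular, $Q(\epsilon)=O(C(\epsilon))$.*

(iii) *Suppose in addition that $(P)$ is nondegenerate. If $d=0$, then $Q(\epsilon)=O(\ln(1/\epsilon))$. If $d\ge1$, then $Q(\epsilon)=\Theta(\epsilon^{-d/2})$ and*
$$\lim_{\epsilon\to0}Q(\epsilon)/C(\epsilon)=1.$$
*In the latter case, every reliable method makes at least $(1-o(1))Q(\epsilon)$ evaluations on the same problem.*

*Proof.* (i) A feasible point in a discarded box has value at most $f_{\rm best}$. At a stop in Step 2, the feasible points in kept boxes have value at most $f_{\rm best}+\epsilon$. The same holds at a stop in Step 6: such a point cannot lie above any $b$, so it lies below some $a$. The output is therefore ε-optimal.

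Every kept box has $f(\alpha)\le f_{\rm best}$. By uniform continuity, the test in Step 2 succeeds once $h_k$ is small enough.

(ii) Let $k$ be the first level with $h=h_k\le W\epsilon$. For small ε we have $2h>W\epsilon$, so $N_k\le KC(W\epsilon)$ by Lemma 2. Up to this level, Steps 0–4 make $O(N_k)$ evaluations. We may therefore assume that Step 3 is reached. We show that the algorithm then stops in Step 6, and we bound the cost of that step.

The slopes of $F^\alpha$ differ from $\nabla F(\alpha)$ by $O(h)$. Hence, for small ε,

$$|F-F^\alpha|\le K(W^2h)^2\le KW^6\epsilon^2<\gamma\quad\text{on }U_\alpha.\tag{8}$$

In particular, any plan produced in Step 5 passes Step 6.

Next we claim that after Step 4

$$f_{\rm best}\ge f^*-K\gamma.\tag{9}$$

This is clear if $f_k=f^*$. Otherwise a maximizer lies in a kept box $[\alpha,\beta]$. Move it a distance $2\gamma/\mu$ toward $l$. The new point $x'$ lies in $U_\alpha$ and has $G(x')\le-2\gamma$, so it is feasible for the linear program. By (8), the solution of that program lies in $S$ and has value at least $f(x')-2\gamma$. This proves (9).

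Put $\epsilon'=\epsilon-K_1\gamma$. Apply Lemma 1 with $t=2\gamma$ to a smallest $\epsilon'$-admissible pair covering $X$. If the constant $K_1$ is large enough, then by (9) we obtain a covering pair $(A,B)$ of size at most $C(\epsilon')$ with

$$f\le f_{\rm best}+\epsilon-2\gamma\ \text{ on }A,\qquad G\ge2\gamma\ \text{ on }B.$$

Assign to each block those points of this pair that cover some point of one of its kept boxes. By (2) and (4), each assigned point is within $Kh$ of that kept box. A block has diameter at most $Wh$, so the assigned points lie in $U_\alpha$. By (8), they satisfy the inequalities of Step 5.

The size limit in Step 5 does not exclude a smallest pair. To see this, repeat the construction starting from the witnesses of a uniform dyadic grid whose boxes have diameter between $\epsilon/(4L)$ and $\epsilon/(2L)$. These boxes are $\epsilon'$-admissible, and only $O(W^{2n})$ points are assigned to each block.

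Return to $(A,B)$. The kept boxes served by one of its points have indices in a cube of bounded side. For all but $O(1)$ of the $W$ shifts, that cube lies in a single block. For the other shifts it meets $O(1)$ blocks. Averaging over $j$ shows that Step 5 finds a plan of total size at most $(1+K/W)C(\epsilon')$. This proves (7). The bound $Q(\epsilon)=O(C(\epsilon))$ follows from Lemma 2.

(iii) For $d=0$, combine (ii) with Lemma 3. For $d\ge1$, Lemma 3 gives $C(W\epsilon)=O(W^{-d/2}C(\epsilon))$, and Lemma 4 gives $C(\epsilon-K\epsilon^{3/2})\le(1+o(1))C(\epsilon)$. Hence $Q(\epsilon)\le(1+o(1))C(\epsilon)$. Algorithm 1 is reliable by (i), so Theorem 1 gives the reverse inequality as well as the last assertion. ∎

*Remark 2.* Take $W=\lceil\ln\ln\ln(1/\epsilon)\rceil$ for small ε. By Remark 1, each of the at most $WN_k$ block problems takes $\epsilon^{-o(1)}$ operations. On a fixed regular problem, the whole algorithm then uses $C(\epsilon)\,\epsilon^{-o(1)}$ operations of real arithmetic.

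## 4. The Leading Constant

### 4.1. THE LINEAR MODEL

For $M>0$ put

$$Z_M=\{x\in\mathbb R^n\mid (x_1,\dots,x_{n-1})\in[0,M]^{n-1},\ \ 0\le s(x)\le1\}.$$

Call a box $[\alpha,\beta]$ *good* if $s(\beta)\le1$ or $s(\alpha)\ge0$. Its witness is β in the first case and α otherwise. If a good box meets $Z_M$, its witness is within distance 1 of $Z_M$.

Let $c(M)$ be the least number of good boxes covering $Z_M$, and $p(M)$ the least number with disjoint interiors. Translations parallel to $\{s=0\}$ preserve goodness, so $c(M')\le\lceil M'/M\rceil^{n-1}c(M)$. We can therefore define

$$\theta_n=\lim_{M\to\infty}\frac{c(M)}{M^{n-1}},\qquad \theta_n'=\liminf_{M\to\infty}\frac{p(M)}{M^{n-1}}.$$

We use the following theorem of Rogers [12]. For $\nu\ge3$, every convex body in $\mathbb R^\nu$ has translates that cover $\mathbb R^\nu$ with density at most $r_\nu=\nu\ln\nu+\nu\ln\ln\nu+5\nu$.

**LEMMA 5.** *We have $2^{n-1}(n-1)!\le\theta_n\le2(n-1)^{n-1}$, so that $\theta_2=2$ and $\theta_3=8$. For $n\ge4$ we also have $\theta_n\le2^n(n-1)!\,r_{n-1}$.*

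*Proof.* Let $\Sigma=\{v\in\mathbb R^{n-1}\mid v\ge0,\ \sum_j v_j\le1/2\}$, which has volume $2^{1-n}/(n-1)!$. Project the section $\{s=1/2\}$ onto the first $n-1$ coordinates. The part of this section in a good box projects into a translate of $\Sigma$ or of $-\Sigma$. This gives the lower bound.

For the upper bounds it suffices to give a pair covering $\mathbb R^n$ with $s=1$ on $A$ and $s=0$ on $B$, and to count its points within distance 1 of $Z_M$.

First let $h=1/(n-1)$, and take all points of $h\mathbb Z^n$ on these two hyperplanes. Given $x$, put $z=h\lfloor x/h\rfloor$. If $s(z)\ge0$, then $x$ lies above a point of $B$. Otherwise $s(z+h\mathbf 1)\le1$, and $x$ lies below a point of $A$. The projected density of the pair is $2(n-1)^{n-1}$.

Next take a Rogers covering $\{v^i+\Sigma\}$, and let $B$ consist of the points $(v^i,-\sum_jv^i_j)$. It covers the hyperplane $\{s=1/2\}$, hence all of $\{s\ge1/2\}$. The set $A=e_n-B$, where $e_n$ is the last unit vector, covers $\{s\le1/2\}$. Each set has projected density at most $r_{n-1}/\operatorname{vol}\Sigma$. ∎

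Gaps between coverings and partitions by rectangles are familiar in communication complexity [8]. Here we obtain such a gap from standard properties of differential entropy [3], which we denote by $\operatorname{Ent}$.

**LEMMA 6.** *For $n\ge4$ we have $\theta'_n\ge n^{n-1/2}e^{-4\sqrt n-4}$.*

*Proof.* Let $q$ be a Lipschitz probability density on $[0,w]$ with mean $\bar y$, and put $V(q)=\int_0^w y|q'(y)|\,dy$. We claim that

$$\operatorname{Ent}(q)\le\ln(2\bar y)+2V(q).\tag{10}$$

Integration by parts gives
$$2\bar y-w=\int_0^wy(w-y)q'(y)\,dy\ge-wV(q).$$
If $V(q)\le1/2$, then $\operatorname{Ent}(q)\le\ln w\le\ln(2\bar y)-\ln(1-V(q))$, which implies (10). If $V(q)>1/2$, then (10) follows from the bound $\operatorname{Ent}(q)\le1+\ln\bar y$, valid for every density on $[0,\infty)$.

Take $p(M)$ good boxes with disjoint interiors that cover $Z_M$. Intersect them with the column $[0,M]^{n-1}\times\mathbb R$; they remain good. Put $\delta=n^{-1/2}\le1/2$, and let ω be the symmetric triangular density on $[1/2-\delta,1/2+\delta]$. Then $\omega\le1/\delta$ and $\int|\omega'|=2/\delta$.

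Let ξ be a random point with density $M^{1-n}\omega(s(x))$ on the column. Let $D$ be the box containing ξ, which is almost surely unique. The Shannon entropy of $D$ is at most $\ln p(M)$, so

$$\ln p(M)\ge\operatorname{Ent}(\xi)-\operatorname{Ent}(\xi\mid D)\ge(n-1)\ln M+\ln\delta-\operatorname{Ent}(\xi\mid D).\tag{11}$$

Condition on a box $D=[\alpha,\beta]$ of positive probability. Put $Y=\beta-\xi$ or $Y=\xi-\alpha$, according as the witness is β or α. Then $Y\ge0$, and $s(Y)\le1/2+\delta$ whenever $s(\xi)$ lies in the support of ω.

The conditional density of ξ is proportional to $\omega(s(x))$ on $D$. So the density $q_j$ of $Y_j$ is Lipschitz on $[0,\beta_j-\alpha_j]$, and differentiation under the integral gives

$$\sum_jV(q_j)\le\Big(\frac12+\delta\Big)\frac{\int_D|\omega'(s(x))|\,dx}{\int_D\omega(s(x))\,dx}.$$

Because the interiors are disjoint, the expectation of the right side over $D$ is at most $(1+2\delta)/\delta$. By concavity of the logarithm,

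$$\sum_j\ln\big(2\,\mathbb E[Y_j\mid D]\big)\le n\ln\frac{1+2\delta}n\le-n\ln n+2n\delta.$$

Subadditivity of entropy and (10) now give
$$\operatorname{Ent}(\xi\mid D)\le-n\ln n+2n\delta+2/\delta+4.$$
Substituting this into (11) proves the lemma. ∎

### 4.2. THE ASYMPTOTIC FORMULA

A nondegenerate maximizer with $d(x^*)=n-1$ is interior to $X$ and has one active constraint $g$. Thus $\nabla f(x^*)=\lambda\nabla g(x^*)$ with $\lambda>0$. Let $E$ be the matrix with columns $e_j/\partial_jf(x^*)-e_n/\partial_nf(x^*)$, $j=1,\dots,n-1$. The matrix

$$H(x^*)=E^T\big(\lambda\nabla^2g(x^*)-\nabla^2f(x^*)\big)E$$

is positive definite. Summing over all such maximizers, put

$$J=\sum_{x^*}\int_{\mathbb R^{n-1}}\frac{dv}{(1+\frac12v^TH(x^*)v)^{n-1}}
=\frac{(2\pi)^{(n-1)/2}\,\Gamma(\frac{n-1}2)}{\Gamma(n-1)}\sum_{x^*}\frac1{\sqrt{\det H(x^*)}}.\tag{12}$$

The passage from a flat model to an integral formula follows a standard pattern in the approximation of convex bodies; see Gruber [5].

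**THEOREM 3.** *Let $(P)$ be regular and nondegenerate with $d=n-1$, and let $W$ be as in Theorem 2(ii). Then, as $\epsilon\to0$,*

$$Q(\epsilon)\sim C(\epsilon)\sim\theta_nJ\,\epsilon^{-(n-1)/2}.$$

*Moreover, there is an absolute constant $c_0$ such that, for $n\ge4$,*

$$\liminf_{\epsilon\to0}\frac{P(\epsilon)}{Q(\epsilon)}\ge\frac{\theta'_n}{\theta_n}\ge\Big(\frac e2\Big)^ne^{-c_0\sqrt n}.$$

*Proof.* Fix $\rho\ge1$ and a maximizer with $d(x^*)=n-1$. Use the coordinates $\partial_jf(x^*)(x_j-x_j^*)$, which take boxes to boxes. Then $x^*=0$ and $\nabla f(0)=\lambda\nabla g(0)=\mathbf 1$. Near $0$, the set $S_0$ is a graph $y(v)=(v,\psi(v))$ over $v\in\mathbb R^{n-1}$, and

$$f^*-f(y(v))=\tfrac12v^THv+o(\|v\|^2).$$

Divide $\Omega=[-\rho\sqrt\epsilon,\rho\sqrt\epsilon]^{n-1}$ into equal cubes $D$ of side $w\sim\epsilon^{3/4}$. For a cube $D$ with lowest vertex $v$, put $y=y(v)$ and $\Delta_D=f^*+\epsilon-f(y)$. Then $\epsilon\le\Delta_D=O(\epsilon)$, where constants may for now depend on ρ.

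Within distance $O(w)$ of $y$, the gradients of $f$ and $\lambda G$ equal $\mathbf 1+O(\sqrt\epsilon)$. Hence, in that region,

$$f(x)=f^*+\epsilon-\Delta_D+s(x-y)+O(\epsilon^{5/4}),\qquad\lambda G(x)=s(x-y)+O(\epsilon^{5/4}).\tag{13}$$

For small ε both errors are less than $\zeta=\epsilon^{9/8}$. By convergence of Riemann sums,

$$\sum_{x^*}\sum_D(w/\Delta_D)^{n-1}=(J_\rho+o(1))\,\epsilon^{-(n-1)/2},\tag{14}$$

where $J_\rho$ is defined by the integrals in (12) restricted to $[-\rho,\rho]^{n-1}$. Note that $w/\Delta_D\to\infty$ uniformly in $D$.

*Upper bound.* The slab over $D$ given by $\zeta\le s(x-y)\le\Delta_D-\zeta$ is homothetic to $Z_M$ with $M=w/(\Delta_D-2\zeta)$. Transfer to it a smallest covering of $Z_M$ by good boxes. The witnesses lie within $O(w)$ of $y$, so by (13) they form an ε-admissible pair in $X$.

This pair covers the whole column $D\times\mathbb R$. Indeed, a box whose witness is α contains at most one point of the bottom face of the slab. The other boxes form a closed set, so they cover that face, and their witnesses cover everything beneath it. The top face is treated symmetrically. By (14), the columns over the sets Ω are covered by $(\theta_nJ_\rho+o(1))\epsilon^{-(n-1)/2}$ points.

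For the rest of $X$, run the subdivision scheme to the first level with $h_k\le\kappa\rho^2\epsilon$. By Lemma 3, we can choose $\kappa>0$ independently of ρ so that the kept boxes near maximizers with $d(x^*)=n-1$ lie in these columns. The discarded boxes are ε-admissible and number at most $K(\rho^2\epsilon)^{-(n-1)/2}$, with $K$ independent of ρ. Near the other maximizers, continue subdividing until the diameter is at most $\epsilon/L$. This adds $O(\epsilon^{-(n-2)/2}\ln(1/\epsilon))$ admissible boxes. Therefore

$$\limsup_{\epsilon\to0}\epsilon^{(n-1)/2}C(\epsilon)\le\theta_nJ_\rho+K\rho^{-(n-1)}.$$

*Lower bounds.* Let $D'$ be the cube concentric with $D$ of side $w'=w-2\epsilon^{7/8}$. Let $Y_D\subset X$ be the slab over $D'$ given by $-\zeta\le s(x-y)\le\Delta_D+\zeta$. It is homothetic to $Z_M$ with $M=w'/(\Delta_D+2\zeta)$.

Take any covering of $X$ by ε-admissible boxes. By (2) and (13), the witness of a box that meets $Y_D$ is within $O(\epsilon)$ of $Y_D$. Distinct slabs are at distance at least of order $\epsilon^{7/8}$, so each box meets at most one of them. Applying (13) at the witness shows that such a box becomes good under the homothety.

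Thus at least $c(M)$ boxes meet $Y_D$, and at least $p(M)$ if the interiors are disjoint. By (14),

$$\liminf_{\epsilon\to0}\epsilon^{(n-1)/2}C(\epsilon)\ge\theta_nJ_\rho,\qquad\liminf_{\epsilon\to0}\epsilon^{(n-1)/2}P(\epsilon)\ge\theta_n'J_\rho.$$

Let $\rho\to\infty$ and apply Theorem 2(iii). The estimate of $\theta_n'/\theta_n$ follows from Lemmas 5 and 6 and Stirling's formula. ∎

*Remark 3.* Suppose that a method splits $X$ into boxes with disjoint interiors and certifies ε-optimality from $G(\alpha)$ or $f(\beta)$ on each. It then ends with at least $P(\epsilon)$ boxes. This applies to the partition of Sun and Li when it is run with the bound $f(\beta)$ in place of convexification, without the η-rule, until the ε-test succeeds. Each of its iterations replaces one box by at most $2n$, so it needs at least $P(\epsilon)/(2n)-1$ iterations. The separation in Theorem 3 is informative only for large $n$.

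## 5. Illustrative Examples

**EXAMPLE 1.** Maximize $\sum_jx_j$ subject to $\sum_jx_j^2\le n$ on $X=[1/2,2]^n$. The unique maximizer is $\mathbf 1$, with $\lambda=1/2$. The matrix $H$ has diagonal entries 2 and all other entries 1, so $\det H=n$. Theorem 3 gives

$$Q(\epsilon)\sim\frac{2\pi}{\sqrt\epsilon}\quad(n=2),\qquad Q(\epsilon)\sim\frac{16\pi}{\sqrt3\,\epsilon}\quad(n=3).$$

No reliable method has a smaller leading constant, even one designed for this example.

**EXAMPLE 2.** The second example of [14] maximizes $x_1^2-x_2^3/6+x_1+43x_2$ on $[2,6]^2$ subject to $2x_1+8x_2\le44$ and $7x_1+4x_2\le48$. It is regular, and its unique maximizer is $(2,5)$. There

$$\nabla f=(5,\,30.5)=3.8125\,(2,8)+2.625\,(-1,0).$$

The two active constraints are independent and have positive multipliers, so $d=0$. Algorithm 1 certifies an ε-optimal solution with $O(\ln(1/\epsilon))$ evaluations and needs no convexification parameter.

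## 6. Conclusions

Algorithm 1 reaches an ε-optimal solution without an η-alternative and without bounds on derivatives. On each regular problem its cost is optimal among reliable methods up to a problem-dependent constant. On nondegenerate problems with $d\ge1$ it is optimal including the leading constant. When $d=n-1$ and $n$ is large, this cost cannot be attained by fathoming the boxes of a partition one at a time from their corner values.

The value of $\theta_n$ for $n\ge4$ remains open, as does an explicit formula for $1\le d<n-1$. The planning step was designed for the asymptotic analysis, and we make no claim about its speed at practical tolerances.
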